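\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{One memoryless feedback law for local trajectory tracking\\ in unknown nonlinear systems under a rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local tracking for $\dot x=f(x,u,w(t))$, where $f$ is $C^2$ in $(x,u)\in\R^n\times\R^m$, the state is measured exactly, and a reference $(x_d,u_d)$ solving the disturbed equation is given. For $m=n$, Vrabel obtained exponential tracking by a law computed from $f$ and $w(t)$. We construct a continuous, time-periodic function $v^*$, depending only on $n$ and $m$, such that $u=u_d+v^*(t,x-x_d)$ removes all sufficiently small errors in finite time whenever the linearization along the reference has smooth coefficients and satisfies the Silverman--Meadows rank condition. For analytic coefficients this condition is necessary for the estimate obtained, even with open-loop controls. For $m=n$, a law of the same kind needs only a continuous invertible input matrix. We also obtain $C^\infty$ laws with any prescribed rate of decay, once an arbitrary growth bound on the constants in the hypotheses has been fixed.
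\end{abstract}

\section{Introduction and problem formulation}

This paper concerns local trajectory tracking for the control system
\begin{equation}\label{plant}
\dot x=f(x,u,w(t)),\qquad t\ge0,
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$ and a Lebesgue measurable, locally bounded disturbance $w$. The map $f$ and its derivatives of order at most two in $(x,u)$ are continuous. A reference pair $(x_d,u_d)$ is given: $u_d$ is measurable and locally bounded, and $x_d$ solves \eqref{plant} with $u=u_d$ on $[0,\infty)$.

\section*{Notation and assumptions}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm;
\item $e=x-x_d$ and $v=u-u_d$, so that $\dot e=F(t,e,v)$ with
\[
F(t,e,v)=f(x_d+e,u_d+v,w(t))-f(x_d,u_d,w(t));
\]
\item $A(t)$ and $B(t)$ are the Jacobian matrices of $F$ in $e$ and in $v$ at $(e,v)=(0,0)$, and $b_1,\dots,b_m$ are the columns of $B$;
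\item $r(t,e,v)=F(t,e,v)-A(t)e-B(t)v$;
\item $\D g=Ag-\dot g$ for a vector function $g(t)$;
\item $\tau$ is always a positive integer, and $K\ge2$.
\end{itemize}
For each $\tau$ the following condition holds automatically with some $K$.
\begin{itemize}
\item[(H0)] For $t\in[\tau-1,\tau]$ we have $\|A(t)\|,\|B(t)\|\le K$, and $|r(t,e,v)|\le K(|e|+|v|)^2$ whenever $|e|+|v|\le1/K$.
\end{itemize}

The main theorem of \citet{Vrabel} treats the case $m=n$. It assumes that $x_d,u_d,w$ are bounded, that $B(t)$ is invertible, that $\|B^{-1}\|$ and $\|B^{-1}A\|$ grow at most exponentially, and that $r$ obeys a power bound. Local exponential tracking is obtained by solving $F(t,e,v)=\Delta e$ for $v$, where $\Delta$ is a Hurwitz matrix. The controller must therefore know $f$ and measure $w$. For $m<n$, that paper reduces the problem to the asymptotics of an auxiliary differential equation, which must be examined in each case.

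Our aim is a law $u=u_d(t)+v^*(t,e)$ that has no internal state and uses neither $f$ nor $w$. We show that one function $v^*$ can serve all systems of given dimensions whose linearization satisfies a rank condition, and that it makes small errors vanish in finite time. Theorem~\ref{thm1} treats $m=n$, where continuity and invertibility of $B$ suffice. Theorem~\ref{thm2}, the main result, treats every $m$, for coefficients $A,B$ that are sufficiently differentiable in time. The function $v^*$ is continuous but not Lipschitz at $e=0$. Both theorems also provide $C^\infty$ laws with any prescribed rate of decay. These depend on a growth bound for the constants in the hypotheses, and the bound may be arbitrary.

All tracking results are local and assume exact measurement of $e$. As in \citet{Vrabel}, the reference solves the disturbed equation, so that $F(t,0,0)=0$. Disturbances that destroy this equilibrium are not considered.

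\section{Analysis of the case $m=n$}

We begin with the fully actuated case, whose proof supplies two tools needed again in Section~\ref{under}. The hypothesis concerns only a short interval before the time $\tau$.
\begin{itemize}
\item[(H1)] There is an orthogonal matrix $Q$ such that $e^TB(t)Qe\ge|e|^2/K$ for all $e\in\R^n$ and almost all $t\in[\tau-1/K,\tau]$.
\end{itemize}
The controller does not know $Q$. By the polar decomposition, (H1) holds with some $K$ if $B$ is continuous and invertible at $\tau$.

\begin{theorem}[The case $m=n$]\label{thm1}\leavevmode
\begin{itemize}
\item[(i)] There are a number $N$ and a continuous map $v^*:\R\times\R^n\to\R^m$, depending only on the dimensions, with the following properties. The map is $1$-periodic in $t$, is $C^\infty$ on $\{e\ne0\}$, and satisfies
\begin{equation}\label{gain}
v^*(t,0)=0,\qquad |v^*(t,e)|\le|e|\,\bigl|\log|e|\bigr|^N .
\end{equation}
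If (H0) and (H1) hold for some $(\tau,K)$, then for each $t_0\in[\tau-1,\tau)$ there is $C$ such that every solution of $\dot e=F(t,e,v^*(t,e))$ with $|e(t_0)|\le1/C$ exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{finite}
|e(t)|+|v^*(t,e(t))|\le C|e(t_0)|\quad(t\ge t_0),\qquad e(t)=0\quad(t\ge\tau).
\end{equation}
\item[(ii)] Let $\gamma_1,\gamma_2,\ldots\ge2$ be any sequence and let $\rho:[0,\infty)\to(0,\infty)$ be continuous. There is $v^\circ\in C^\infty(\R\times\R^n,\R^m)$ with $v^\circ(t,0)=0$, depending only on the dimensions, $\gamma$ and $\rho$, with the following property. If (H0) and (H1) hold with $K=\gamma_\tau$ for all sufficiently large $\tau$, then for each $t_0\ge0$ and $\theta\in(0,1)$ there is $C$ such that every solution of $\dot e=F(t,e,v^\circ(t,e))$ with $|e(t_0)|\le1/C$ exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{rate}
|e(t)|+|v^\circ(t,e(t))|\le C|e(t_0)|^\theta\rho(t).
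\end{equation}
\end{itemize}
\end{theorem}

This theorem compares with Theorem~1 of \citet{Vrabel} as follows.

a) Suppose that $B$ is continuous and invertible. Part (i) then gives stability and finite-time convergence from every initial time, with no boundedness or growth assumption. If Vrabel's hypotheses hold and $B$ is uniformly H\"older continuous, then (H0) and (H1) hold with $K$ growing exponentially in $\tau$. The choice $\gamma_\tau=\exp[\tau^2]$ in (ii) gives one $C^\infty$ law for all such systems.

b) Suppose that $w$ is only measurable, but that $f$ and $w(t)$ are available to the controller, as they are in Vrabel's theorem. If $B^{-1}$ is locally bounded, the substitution $v=B^{-1}(t)\hat v$ gives a system that satisfies (H0) and (H1) for every $\tau$ with some $K=\gamma_\tau$. Part (ii) yields a law that is $C^\infty$ in $e$ and has any prescribed rate. Thus the growth conditions, whose weakening is proposed at the end of Vrabel's paper, can be removed. We do not retain the identity $e(t)=\exp[\Delta t]e(0)$, which no law independent of $f$ can produce.

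For a known plant, fast stabilization is well understood. \citet{IMK} proved that complete controllability of a linear time-varying system is equivalent to stabilizability at every rate, and \citet{HMR} give a nonuniform exponential result. \citet{Coron} constructed continuous periodic finite-time stabilizers for a large class of locally controllable systems. These laws are built from the model.

For unknown time-invariant linear plants there are the universal adaptive controllers of \citet{Nussbaum} and \citet{Martensson}, which have an internal state. \citet{SNM} allow rapid time variation and unstable zero dynamics, using a parameter estimator, for plants of relative degree one with one uncertain scalar. In discrete time, \citet{SHW} stabilize any compact set of stabilizable linear systems by dynamic feedback, and show that static feedback can fail.

The closest memoryless results are of two kinds. \citet{HD} stabilize finite families of stabilizable time-invariant linear systems, and certain countable families, by continuous time-varying feedback; see also \citet{Ho}. Extremum seeking handles unknown and time-varying control directions when a suitable Lyapunov or output function is available \citep{SK,Suttner,MMF}. We know of no earlier memoryless law that serves all plants with a rank condition on the linearization.

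Two ideas in the following proof are borrowed. Lemma~\ref{glue} is a quantitative form of the idea of Ho-Mock-Qai and Dayawansa of using different laws on nested shrinking shells. Lemma~\ref{schedule} applies ever faster stabilizers on ever shorter intervals, as \citet{CN} did for a known plant.

\subsection{Proof of Theorem \ref{thm1}}

The dimensions $n,m$ are arbitrary until the last paragraph of this proof. In statements about linear systems we denote the state by $x$. A map $k:\R\times\R^n\to\R^m$ is called \emph{$M$-regular} if
\[
k(t,0)=0,\qquad|k(t,x)-k(t,\tilde x)|\le M|x-\tilde x|,\qquad|k(t,x)-k(s,x)|\le M|x||t-s|.
\]
Let $(A,B)$ be bounded and measurable on an interval $J$. An \emph{$M$-solution} for $k$ is an absolutely continuous function $x$ on an interval $[s,t]\subset J$ such that
\[
|\dot x-Ax-Bk(\cdot,x)|\le|x|/M\quad\text{almost everywhere}.
\]
We say that $k$ \emph{$(\lambda,M)$-stabilizes} $(A,B)$ on $J$ if every $M$-solution satisfies
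\[
|x(t)|\le M\exp[-\lambda(t-s)]\,|x(s)|.
\]
Regularity and stabilization are preserved when $M$ increases or $\lambda$ decreases.

\begin{lemma}\label{glue}
Let $k_1,\dots,k_q$ be $M$-regular, let $\mu,\Gamma\ge1$, and put $P=(2q+1)(1+\log\Gamma)$. There is a $3\mu M$-regular law $k$ with the following property, for every pair $(A,B)$ on $J$ and every $L>0$. Suppose that each subinterval $J'\subset J$ of length at most $1/L$ has an index $i$ such that all $M$-solutions for $k_i$ in $J'$ satisfy $|x(t)|\le\Gamma\exp[-\mu(t-s)]|x(s)|$. Then all $M$-solutions for $k$ in $J$ satisfy
\[
|x(t)|\le\exp[P-(\mu-PL)(t-s)]\,|x(s)|.
\]
\end{lemma}

\begin{proof}
Put $H=1+\log\Gamma$ and $\sigma=\log|x|+\mu t$. For an integer $l\equiv i\pmod q$, call $[2lH,(2l+1)H]$ a band of type $i$. Let $k=k_i$ when $\sigma$ lies in a band of type $i$, interpolate linearly in $\sigma$ between consecutive bands, and let $k(t,0)=0$. Since $|k_i|\le M|x|$ and $H\ge1$, the Lipschitz constants of $k$ in $x$ and in $t$ are at most $3M$ and $(1+2\mu)M|x|$.

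By Gronwall's inequality a nonzero $M$-solution for $k$ never vanishes, so $\sigma$ is continuous along it. Suppose that $\sigma$ increases by more than $P$ within $J'$. Then it crosses a whole band of the type $i$ belonging to $J'$. There is thus a time interval on which $\sigma$ stays in this band and increases by $H$. On that interval $k=k_i$, so the increase is at most $\log\Gamma<H$, a contradiction. To conclude, divide $[s,t]$ into at most $1+L(t-s)$ intervals of length at most $1/L$.
\end{proof}

For $j\ge1$ put $\lambda_j=2^{j^2}$ and $I_j=[-2^{-j},-2^{-j-1}]$.

\begin{lemma}\label{schedule}
Let $N_0\ge1$, put $M_j=\lambda_j^{N_0}$, and let $k_j$ be $M_j$-regular for each $j\ge1$. Let (H) be a condition on the system and on $(\tau,K)$. Suppose that for every $K$ there is $j_0(K)$ such that, whenever (H0) and (H) hold, $k_j$ $(\lambda_j,M_j)$-stabilizes $(A(\tau+\cdot),B(\tau+\cdot))$ on $I_j$ for all $j\ge j_0(K)$. Then assertions (i) and (ii) of Theorem~\ref{thm1} hold with (H) in place of (H1).
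\end{lemma}

\begin{proof}
\emph{Step 1: the law $v^*$.} Take a smooth probability density $\varphi$ supported in the unit ball of $\R^{1+n}$. With $\delta_j=M_j^{-3}/2$ define
\[
\hat k_j(t,e)=\int k_j(t+\delta_js,\ e+\delta_j|e|\xi)\,\varphi(s,\xi)\,ds\,d\xi .
\]
A change of variables shows that $\hat k_j$ is $C^\infty$ for $e\ne0$. Regularity gives $|\hat k_j-k_j|\le M_j^{-2}|e|$ and $|\hat k_j|\le2M_j|e|$.

Choose smooth functions $\chi,\omega_j:\R\to[0,1]$ as follows. The function $\chi$ equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. The function $\omega_j$ is supported in the interior of $I_j$, and equals $1$ on $I_j$ outside two end intervals of length $2^{-j-3}/M_j$. Put $\phi_j=\exp[-\lambda_j^{1/2}]$ and
\begin{equation}\label{law}
v^*(t,e)=\sum_{j\ge1}\omega_j(t)\,\chi(|e|/\phi_j)\,\hat k_j(t,e),\qquad-1\le t\le0,
\end{equation}
and extend $v^*$ periodically. At most one term is nonzero at a time, and the sum is locally finite on $\{e\ne0\}$. Where the $j$th term is nonzero we have $|\log|e||^2\ge\lambda_j\ge2$. This proves \eqref{gain} with $N=2N_0+2$, and hence continuity at $e=0$.

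\emph{Step 2: one stage.} Assume (H0) and (H), and put $t_j=\tau-2^{-j}$. By (H0),
\begin{equation}\label{crude}
|\dot e|\le6KM_j|e|\qquad\text{as long as }|v|\le2M_j|e|\text{ and }3M_j|e|\le1/K.
\end{equation}
Choose $j_1=j_1(K)\ge j_0(K)$ so that for all $j\ge j_1$
\[
2^j\ge2K,\qquad18KM_j^3\phi_j\le1,\qquad4M_j\exp[-2^{-j-2}\lambda_j]\le\phi_{j+1}^2 .
\]
The last inequality is possible because $2^{j^2-j-2}$ dominates $2^{(j+1)^2/2}$. We claim that if $j\ge j_1$ and $|e(t_j)|\le\phi_j^2$, then
\begin{equation}\label{stage}
|e(t)|\le4M_j|e(t_j)|\ \text{ on }[t_j,t_{j+1}],\qquad|e(t_{j+1})|\le\phi_{j+1}^2|e(t_j)|.
\end{equation}
Consider the solution as long as $|e|\le\phi_j/2$. By \eqref{crude}, $|e|$ grows by a factor of at most $2$ on each end interval. The middle interval has length at least $2^{-j-2}$. There $v^*=\hat k_j$, with time shifted by $\tau$, and
\[
|r|+\|B\||\hat k_j-k_j|\le\bigl(9KM_j^2\phi_j+KM_j^{-2}\bigr)|e|\le|e|/M_j .
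\]
So $e$ is an $M_j$-solution for $k_j$ on the middle interval. This gives the first bound in \eqref{stage}. Since $4M_j\phi_j^2<\phi_j/2$, the level $\phi_j/2$ is never reached, and the second bound follows too.

\emph{Step 3: proof of (i).} Take the least $j\ge j_1$ with $t_j\ge t_0$. On $[t_0,t_j]$ estimate \eqref{crude} applies. For small $e(t_0)$ it gives $|e|+|v^*|\le C_0|e(t_0)|$ there, and $|e(t_j)|\le\phi_j^2$. We can then iterate \eqref{stage}. It yields $|e|+|v^*|\le12M_j^2|e(t_j)|$ on $[t_j,t_{j+1}]$ and
\[
|e|+|v^*|\le12M_i^2\phi_i^2|e(t_j)|\quad\text{on }[t_i,t_{i+1}],\qquad i>j.
\]
As $M_i\phi_i\to0$, the solution extends to $\tau$ with $e(\tau)=0$, and the bound in \eqref{finite} holds. It remains zero afterwards, by continuity and by \eqref{crude} on compact subintervals of $[\tau,\tau+1)$, $[\tau+1,\tau+2)$, and so on.

\emph{Step 4: a smooth law for one period.} For $l\ge j_1$ let $v_l$ be the sum of the first $l$ terms of \eqref{law}, extended periodically. Apply Step 3 with $t_0=\tau-1$ up to the time $t_{l+1}$, after which $v_l=0$. We obtain $C(K)\ge1$, independent of $l$ and of the system, such that $R=|e(\tau-1)|\le1/C(K)$ implies
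\[
|e|+|v_l|\le C(K)R\ \text{ on }[\tau-1,\tau],\qquad|e(\tau)|\le C(K)\phi_{l+1}^2R .
\]
For $0<\delta<1$ the law $v=(1-\chi(|e|/\delta))v_l$ is $C^\infty$ and vanishes near integer times. Its solution agrees with the preceding one until the first time, if any, at which $|e|\le\delta$. At that time $|e|=\min\{R,\delta\}$. From then until $\tau$, \eqref{crude} gives
\[
|e|+|v|\le\Gamma_l\min\{R,\delta\},\qquad\Gamma_l=3M_l\exp[6KM_l],
\]
provided that $\Gamma_l\delta<1/K$. Given $\eps\in(0,1]$ and $\alpha\in(0,1)$, choose $l$ with $C(K)\phi_{l+1}^2\le\eps$, and then $\delta$ with $\Gamma_l\delta^\alpha\le\eps/K$. Since $\min\{R,\delta\}\le R^{1-\alpha}\delta^\alpha$, for $R\le1/C(K)$ we get
\begin{equation}\label{period}
|e|+|v|\le C(K)R^{1-\alpha}\ \text{ on }[\tau-1,\tau],\qquad|e(\tau)|\le\eps R^{1-\alpha}.
\end{equation}

\emph{Step 5: proof of (ii).} Let $v^\circ=0$ for $t\le0$. On $[\tau-1,\tau]$ let $v^\circ$ be the law of Step 4 with
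\[
K=\gamma_\tau,\qquad\alpha=2^{-\tau},\qquad\eps=\eps_\tau=C(\gamma_{\tau+1})^{-2}\min\Bigl\{1,\min_{[\tau,\tau+1]}\rho\Bigr\}^2 .
\]
Choose an integer $\tau_0\ge t_0+1$ such that the hypotheses hold for $\tau\ge\tau_0$ and all the products $\theta_\tau=\prod_{i=\tau_0}^\tau(1-2^{-i})$ are at least $\theta$. If $R_0=|e(\tau_0-1)|\le1/C(\gamma_{\tau_0})$, induction with \eqref{period} gives
\[
|e(\tau)|\le\eps_\tau R_0^{\theta_\tau}\le1/C(\gamma_{\tau+1}),\qquad\tau\ge\tau_0 .
\]
Hence $|e|+|v^\circ|\le C(\gamma_{\tau+1})\eps_\tau^{1/2}R_0^\theta\le\rho(t)R_0^\theta$ on $[\tau,\tau+1]$. On $[t_0,\tau_0]$, Gronwall's inequality bounds $|e|+|v^\circ|$ by a multiple of $|e(t_0)|$ when $e(t_0)$ is small. This proves \eqref{rate}.
\end{proof}

Now let $m=n$ and fix a dense sequence $Q_1,Q_2,\ldots$ in the orthogonal group. Apply Lemma~\ref{glue} to the $j$ laws $-\lambda_j^3Q_ix$, $i\le j$, with $M=\lambda_j^3$, $\mu=\lambda_j^2$ and $\Gamma=L=1$. Then $P=2j+1$, and the resulting law $k_j$ is $\lambda_j^7$-regular. Assume (H0) and (H1), and let $j$ be large in terms of $K$. Then $I_j\subset[-1/K,0]$, and some $i\le j$ has $\|Q_i-Q\|\le1/(2K^2)$. Thus $x^TBQ_ix\ge|x|^2/(2K)$ almost everywhere on $\tau+I_j$, and every $M$-solution for the $i$th law satisfies
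\[
\frac{d}{dt}|x|\le\Bigl(K+1-\frac{\lambda_j^3}{2K}\Bigr)|x|\le-\lambda_j^2|x| .
\]
For large $j$ we also have $\exp[P]\le\lambda_j^7$ and $\mu-P\ge\lambda_j$. Lemma~\ref{schedule} therefore applies with $N_0=7$, which proves Theorem~\ref{thm1}. \qed

\section{Analysis of the case $m<n$}\label{under}

The arguments of this section are valid for all $m,n\ge1$. Like \citet{Vrabel}, we work with a square matrix $\tilde B$ in place of $B$, but we generate its columns from the dynamics. For nonnegative integers with $\nu_1+\dots+\nu_m=n$ put
\[
\tilde B_\nu=\bigl(b_1,\D b_1,\dots,\D^{\nu_1-1}b_1,\ \dots,\ b_m,\D b_m,\dots,\D^{\nu_m-1}b_m\bigr),
\]
omitting the inputs with $\nu_i=0$. The hypothesis is now the following.
\begin{itemize}
\item[(H2)] On $[\tau-1/K,\tau)$ the matrices $A,B$ are $C^n$, their derivatives of orders $0,\dots,n$ have norm at most $K$, and for some $\nu$ we have $|\det\tilde B_\nu(t)|\ge(\tau-t)^K$.
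\end{itemize}
The controller does not know $\nu$, and the determinant may tend to zero at $\tau$.

To use Lemma~\ref{schedule} we need linear stabilization results whose constants are polynomial in the rate. A \emph{scale} is an increasing family $(\mathcal S_L)_{L\ge2}$ of sets of pairs $(A,B)$ of fixed dimensions, each pair being bounded and measurable on its own compact interval. We call the scale \emph{polynomially stabilizable} if there is $N\ge1$ such that, for every $L\ge2$, one $L^N$-regular law $(L,L^N)$-stabilizes all pairs in $\mathcal S_L$. Since $L\ge2$, constant factors can be absorbed into powers of $L$.

\begin{lemma}\label{union}
Let $\mathcal S^1,\dots,\mathcal S^q$ be polynomially stabilizable scales, let $\mathcal S$ be a scale, and let $c\ge1$. Suppose that the restriction of any pair in $\mathcal S_L$ to any subinterval of length at most $L^{-c}$ belongs to one of the sets $\mathcal S^i_{L^c}$. Then $\mathcal S$ is polynomially stabilizable.
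\end{lemma}

\begin{proof}
Let $N$ be a common exponent for the $\mathcal S^i$. Fix $a\ge c+1$ with $2^{a-c-1}\ge1+(2q+1)(1+aN)$. Apply Lemma~\ref{glue} to the laws for $\mathcal S^i_\mu$, with $\mu=L^a$, $M=\Gamma=\mu^N$, and $L^c$ in place of $L$. Here $P=(2q+1)(1+aN\log L)$, so $\mu-PL^c\ge L$. Both $\exp[P]$ and $3\mu M$ are bounded by a fixed power of $L$.
\end{proof}

We treat a single input by induction on $n$, using one coordinate $y$ as a virtual input for a reduced state $z$, as in backstepping \citep{KKK}. The difficulty is that $z$ is the projection of $x$ along the unknown input direction, so the controller cannot compute it. It can, however, read $z$ accurately while $y$ is very small. Our law first writes a tiny multiple of the desired virtual input into $y$, and then amplifies $y$ by a prescribed factor. The next lemma makes this factor almost independent of the unknown input gain.

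\begin{lemma}\label{cell}
Let $\Omega\ge20$ and $\delta>0$. Let an absolutely continuous real function $\eta$ satisfy
\[
\dot\eta=a_1(t)\,\eta\,\bigl[a_2(t)\sin(\Omega\log|\eta|)-1\bigr]+a_3(t)
\]
on $[s,t]$, where the first term is zero when $\eta=0$. If $a_1\ge0$, $a_2\ge2$ and $\int_s^t|a_3|\le\delta$, then
\[
|\eta(t)-\eta(s)|\le20|\eta(s)|/\Omega+3\Omega\delta .
\]
\end{lemma}

\begin{proof}
By symmetry let $\eta_0=\eta(s)\ge0$. Suppose first that $\eta_0\ge\Omega\delta$. Every interval of length $10$ contains an interval of length $2$ on which $\sin\ge1/2$, and one on which $\sin\le0$. Hence $[\eta_0,\eta_0\exp[10/\Omega]]$ contains an interval of values of $\eta$ on which the first term is nonpositive. Likewise $[\eta_0\exp[-10/\Omega],\eta_0]$ contains one on which it is nonnegative. Both have length at least $2\eta_0\exp[-1/2]/\Omega>\delta$. So $\eta$ cannot cross the former upwards or the latter downwards, and
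\[
|\eta-\eta_0|\le(\exp[10/\Omega]-1)\eta_0\le20\eta_0/\Omega .
\]
If $\eta_0<\Omega\delta$, apply this from the first time, if any, at which $|\eta|=\Omega\delta$. It gives $|\eta|\le2\Omega\delta$ throughout.
\end{proof}

Let $\mathcal C^n_L$ be the set of single-input pairs $(A,b)$ in dimension $n$ that are $C^n$, have derivatives of orders $0,\dots,n$ of norm at most $L$, and satisfy
\[
|\det(b,\D b,\dots,\D^{n-1}b)|\ge1/L .
\]

\begin{lemma}\label{single}
For every $n$ the scale $\mathcal C^n$ is polynomially stabilizable.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of a coordinate.} The vectors $\D^jb$, $j<n$, are bounded by a fixed power of $L$, so the determinant condition bounds $|b|$ below by a fixed power of $1/L$. Also $|\dot b|\le L$. Hence there is $c=c(n)$ such that on each interval of length at most $L^{-c}$ some component of $b$ has constant sign and modulus at least $L^{-c}$. By Lemma~\ref{union}, it suffices to treat each of the $2n$ choices of component and sign separately. After permuting coordinates, changing the sign of the input and renaming $L$, we may restrict attention to the pairs in $\mathcal C^n_L$ for which the last component $\beta$ of $b$ satisfies $\beta\ge1/L$.

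For $n=1$ the law $k=-3L^2x$ now suffices. Let $n\ge2$, and assume the lemma for $n-1$.

\emph{Step 2: the reduced system.} Write $x=(\bar x,y)$ with $y\in\R$, and put $\hat b=b/\beta$. Let $z=\Pi(t)x$ consist of the first $n-1$ components of $x-y\hat b$, so that $x=(z,0)+y\hat b$. Define
\[
\bar Az=\Pi A(z,0),\qquad\bar b=\Pi\D\hat b,\qquad\bar\D g=\bar Ag-\dot g .
\]
If $\dot x=Ax+bk+d$, then
\begin{equation}\label{split}
\dot z=\bar Az+\bar by+\Pi d,\qquad\dot y=\beta k+\alpha,
\end{equation}
where $\alpha$ is the last component of $Ax+d$.

For a vector function $g$ with last component $g_n$, differentiation gives $\Pi\D g=\bar\D(\Pi g)+g_n\bar b$. Since $\Pi b=0$, we have $\Pi\D b=\beta\bar b$. By induction and the Leibniz rule, for $1\le j<n$ the vector $\Pi\D^jb-\beta\bar\D^{j-1}\bar b$ is a combination of the $\bar\D^i\bar b$, $i<j-1$, with $C^{n-j+1}$ coefficients. The map $x\mapsto(z,y)$ has determinant $1$, and therefore
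\[
|\det(b,\dots,\D^{n-1}b)|=\beta^n\,|\det(\bar b,\dots,\bar\D^{n-2}\bar b)| .
\]
The derivatives of $\bar A,\bar b$ up to order $n-1$ are bounded by a fixed power of $L$. Thus $(\bar A,\bar b)\in\mathcal C^{n-1}_{L^{c'}}$ for some $c'=c'(n)\ge1$.

The induction hypothesis gives one $M$-regular law $\kappa(t,z)$ that $(L,M)$-stabilizes all these reduced pairs, where $M$ is a fixed power of $L$. Increase this power so that $L,\|\Pi\|,|\hat b|,\|\bar A\|,|\bar b|\le M$.

\emph{Step 3: the law.} Put
\[
\eps=M^{-a},\qquad h=\eps^2,\qquad\ell=\eps^4,\qquad G=\log(1/\eps),
\]
where $a$ is a sufficiently large absolute constant. We write $U\lesssim V$ if $U\le M^{c_0}V$ with an absolute constant $c_0$ that does not depend on $a$.

Let $\psi$ be the symmetric tent function with support $[0,\ell]$ and integral $1$, and let $\Psi(t)=\int_{-\infty}^t\psi$. Put $t_i=ih$ for $i\in\mathbb Z$. On the \emph{cycle} $[t_i,t_{i+1}]$, with $t'=t-t_i$, define
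\begin{equation}\label{klaw}
\begin{split}
k(t,x)={}&-4MG\,\psi(t')\,\bigl(y-\eps\kappa(t,\bar x)\bigr)\\
&+2MG\,\psi(t'-\ell)\,y\,\sin\Bigl(\frac{\log|y|-G\Psi(t'-\ell)}{\eps}\Bigr),
\end{split}
\end{equation}
the second term being zero at $y=0$. This formula does not involve $A$ or $b$. We call the parts $0\le t'\le\ell$, $\ell\le t'\le2\ell$ and $2\ell\le t'\le h$ of a cycle the writing, amplifying and holding phases.

We have $\psi\le2/\ell$ and $|\dot\psi|\le4/\ell^2$, and $k$ vanishes at the ends of all phases. For any constant $c_1$, the function $y\sin(\eps^{-1}\log|y|+c_1)$ has Lipschitz constant at most $1+1/\eps$. Hence $k$ is regular, with a constant that is a fixed power of $M$.

\emph{Step 4: one cycle.} Let $\dot x=Ax+bk+d$ with $|d|\le\eps^2|x|$. Consider an interval with left endpoint $s$ that lies in one cycle. Let $R=|x(s)|$ and let $X$ be the maximum of $|x|$ on the interval. We may assume $X>0$. By \eqref{split}, $|\dot z|,|\alpha|\lesssim X$. So $z$ varies by $\lesssim\eps^2X$ on the interval, and $y$ varies by $\lesssim\eps^2X$ in the holding phase.

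Suppose that $s$ lies in the writing phase. Put $y_*=\eps\kappa(s,z(s))$ and $\xi=y-y_*$, so that $|y_*|\lesssim\eps R$. We have $|\bar x-z|\le M|y|$, and we may assume $\eps M^2\le1/2$. During this phase, therefore,
\[
|\eps\kappa(t,\bar x)-y_*|\le\eps M\bigl(M|y|+|z-z(s)|+\ell|z(s)|\bigr)\le\tfrac12|\xi|+D,
\]
with a constant $D\lesssim\eps^2R+\eps^4X$. Since $M\beta\ge1$, wherever $|\xi|>2D$ we have
\[
\frac d{dt}|\xi|\le-2G\psi(t')\,(|\xi|-2D)+|\alpha| .
\]
Apply Gronwall's inequality to $\max\{|\xi|-2D,0\}$. With $s'=s-t_i$, we obtain in the writing phase
\begin{equation}\label{write}
|y(t)-y_*|\lesssim\bigl(\eps^{2(\Psi(t')-\Psi(s'))}+\eps^2\bigr)R+\eps^4X .
\end{equation}

In the amplifying phase put $\eta=\eps^{\Psi(t'-\ell)}y$. Then
\[
\dot\eta=G\psi(t'-\ell)\,\eta\,\bigl[2M\beta\sin(\eps^{-1}\log|\eta|)-1\bigr]+\eps^{\Psi(t'-\ell)}\alpha .
\]
Lemma~\ref{cell} applies with $\Omega=1/\eps$ and $\delta\lesssim\eps^4X$. For times $s_1\le s_2$ in this phase it gives
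\begin{equation}\label{amplify}
|\eta(s_2)-\eta(s_1)|\lesssim\eps|y(s_1)|+\eps^3X .
\end{equation}
Note that $|\eta|\le|y|\le|\eta|/\eps$, with $y=\eta$ at the start of the phase and $y=\eta/\eps$ at its end.

Whichever phase contains $s$, these estimates give $X\lesssim R/\eps+\eps^2X$. For large $a$ the last term can be absorbed, so
\begin{equation}\label{over}
X\lesssim R/\eps .
\end{equation}

Now consider a complete cycle, so that $s=t_i$. Write $z_i=z(t_i)$, $y_i=y(t_i)$ and $\kappa_i=\kappa(t_i,z_i)$. By \eqref{write} and \eqref{over}, $|y-\eps\kappa_i|\lesssim\eps^2R$ at the end of the writing phase, and in particular $|y|\lesssim\eps R$ there. By \eqref{amplify}, $|y-\kappa_i|\lesssim\eps R$ at the end of the amplifying phase, and hence throughout the holding phase. Also $|z-z_i|\lesssim\eps R$ on the whole cycle. Consider the defect
\[
\zeta=\dot z-\bar Az-\bar b\kappa(t,z)=\bar b\,(y-\kappa(t,z))+\Pi d .
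\]
It satisfies $|\zeta|\lesssim\eps R$ in the holding phase. In the other two phases, whose total length is $2\eps^2h$, it satisfies $|\zeta|\lesssim R/\eps$.

Put $R_i=|z_i|+|y_i|$, so that $R\lesssim R_i\lesssim R$, and put $\vartheta=\eps^{1/2}$. We now fix $a$ so large that $\vartheta\le1/(32M^2)$ and that on every complete cycle
\begin{equation}\label{cycle}
|z-z_i|\le\vartheta R_i,\qquad|y_{i+1}-\kappa_i|\le\vartheta R_i,\qquad\int_{t_i}^{t_{i+1}}|\zeta|\le\vartheta hR_i .
\end{equation}

\emph{Step 5: successive cycles.} From \eqref{cycle} we get $R_{i+1}\le2M|z_i|+2\vartheta R_i$. If $R_i>8M|z_i|$, this gives $R_{i+1}\le R_i/2\le\exp[-Lh]R_i$. If instead
\begin{equation}\label{cone}
R_i\le8M|z_i|,
\end{equation}
then $|z-z_i|\le|z_i|/4$ on the cycle, and $R_{i+1}\le3M|z_i|\le4M|z_{i+1}|$. So \eqref{cone}, once true, remains true.

On a cycle satisfying \eqref{cone}, let $\zeta_i$ be the mean value of $\zeta$ and define
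\[
\tilde z(t)=z(t)-\int_{t_i}^t(\zeta-\zeta_i) .
\]
This function agrees with $z$ at both ends of the cycle. We have $|\tilde z-z|\le2\vartheta hR_i\le|z_i|/4$, so $|\tilde z|\ge|z_i|/2$. Consequently
\[
|\dot{\tilde z}-\bar A\tilde z-\bar b\kappa(t,\tilde z)|\le|\zeta_i|+(M+M^2)|\tilde z-z|\le2\vartheta R_i\le32M\vartheta|\tilde z|\le|\tilde z|/M .
\]
The pieces $\tilde z$ thus join to an $M$-solution of the reduced system for $\kappa$. If \eqref{cone} holds at $t_i$, it follows that $|z_j|\le M\exp[-L(t_j-t_i)]|z_i|$ for $j\ge i$. Combining the two cases, we have
\[
R_j\le8M^2\exp[-L(t_j-t_i)]R_i
\]
for all $t_i\le t_j$ in the domain of $x$. For arbitrary $s\le t$, use \eqref{over} on the at most two incomplete cycles. This gives
\[
|x(t)|\lesssim\eps^{-2}\exp[-L(t-s)]\,|x(s)| .
\]
Since $M$ and $1/\eps$ are fixed powers of $L$, the induction is complete.
\end{proof}

Several inputs are reduced to one by a time-varying analogue of the lemma of \citet{Heymann}. Let $\mathcal M_L$ be the set of $C^n$ pairs $(A,B)$ on compact subintervals of $[-1,0]$ whose derivatives of orders $0,\dots,n$ have norm at most $L$, and for which $|\det\tilde B_\nu|\ge1/L$ for some $\nu$.

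\begin{lemma}\label{multi}
The scale $\mathcal M$ is polynomially stabilizable.
\end{lemma}

\begin{proof}
For an $\R^m$-valued polynomial $g$ of degree less than $n$ put
\[
W_t(g)=\det\bigl(Bg,\D(Bg),\dots,\D^{n-1}(Bg)\bigr)(t).
\]
This is a polynomial of degree at most $n$ in the coefficients of $g$. Let $\mathcal G$ be the finite set of those $g$ whose coefficients lie in $\{0,1,\dots,n\}$. The maximum modulus on $\mathcal G$ is a norm on the space of such polynomials. Up to a constant factor, it therefore dominates the maximum modulus on any fixed bounded set of $g$.

Fix $t$ and put $\sigma_i=\nu_1+\dots+\nu_{i-1}$. Take $g_i(s)=\mu_i(s-t)^{\sigma_i}/\sigma_i!$ with $|\mu_i|\le1$ if $\nu_i>0$, and $g_i=0$ otherwise. These $g$ lie in a bounded set independent of $t\in[-1,0]$. By the Leibniz rule,
\[
\D^j(Bg)(t)=\sum_{i:\ \nu_i>0,\ \sigma_i\le j}\mu_i(-1)^{\sigma_i}\binom j{\sigma_i}\D^{j-\sigma_i}b_i(t),\qquad0\le j<n .
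\]
The monomial $\prod_i\mu_i^{\nu_i}$ arises in $W_t(g)$ in only one way. The last input used must occupy the last $\nu_i$ columns, and, going downwards, each input $i$ must occupy the columns $\sigma_i\le j<\sigma_i+\nu_i$. The coefficient of this monomial is thus a nonzero integer multiple of $\det\tilde B_\nu(t)$. It follows that
\[
\max_{g\in\mathcal G}|W_t(g)|\ge c_2\,|\det\tilde B_\nu(t)|\ge c_2/L,\qquad c_2=c_2(n,m)>0 .
\]
For $g\in\mathcal G$ the time derivative of $W_t(g)$ is bounded by a fixed power of $L$. Hence there is $c=c(n,m)$ such that on each interval of length at most $L^{-c}$ we have $(A,Bg)\in\mathcal C^n_{L^c}$ for some $g\in\mathcal G$.

For fixed $g$, the scale of pairs on subintervals of $[-1,0]$ with $(A,Bg)\in\mathcal C^n_L$ is polynomially stabilizable. Indeed, one may use $g(t)k(t,x)$, where $k$ comes from Lemma~\ref{single} and $g$ is extended continuously by constants outside $[-1,0]$. Lemma~\ref{union} completes the proof.
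\end{proof}

These lemmas lead to our main result. It involves the rank condition of \citet{SM},
\begin{equation}\label{rank}
\operatorname{span}\{\D^jb_i(\tau):\ j\ge0,\ 1\le i\le m\}=\R^n,
\end{equation}
which is Kalman's condition when $A$ and $B$ are constant.

\begin{theorem}[Any $m$, in particular $m<n$]\label{thm2}
For all $n,m\ge1$, assertions (i) and (ii) of Theorem~\ref{thm1} hold with (H2) in place of (H1). Moreover, let $t_0\in[\tau-1,\tau)$.
\begin{itemize}
\item[(a)] If $A,B$ are $C^\infty$ near $\tau$ and \eqref{rank} holds, then (H2) holds with some $K$. Thus one law $v^*$, depending only on $n$ and $m$, achieves \eqref{finite} for every such system and all sufficiently small initial errors.
\item[(b)] If $A,B$ are real analytic on $[\tau-1,\tau]$ and \eqref{rank} fails, then there is no $C$ such that every $e(t_0)$ with $|e(t_0)|\le1/C$ can be steered to $e(\tau)=0$ by a measurable input with $|e|+|v|\le C|e(t_0)|$.
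\end{itemize}
\end{theorem}

\begin{proof}
Assume (H2). For $j$ large in terms of $K$, we have $\lambda_j\ge K$ and $|\det\tilde B_\nu|\ge2^{-(j+1)K}\ge1/\lambda_j$ on $\tau+I_j$. The shifted pair on $I_j$ then belongs to $\mathcal M_{\lambda_j}$. Lemmas~\ref{multi} and~\ref{schedule} give (i) and (ii).

To prove (a), replace $A,B$ by their Taylor series at $\tau$, and work over the field $\mathbb F$ of formal Laurent series in $t-\tau$. For $i=1,\dots,m$ in turn, select $b_i,\D b_i,\ldots$ until the next vector lies in the $\mathbb F$-span of all vectors selected so far. Let $\nu_i$ be the number selected at step $i$. By the Leibniz rule the final span is invariant under $\D$, so it contains every $\D^jb_i$. By \eqref{rank} it is $\mathbb F^n$. Hence $\sum\nu_i=n$ and $\det\tilde B_\nu$ has a nonzero Taylor series. This implies (H2) for large $K$.

To prove (b), let $p$ solve $\dot p=-A^Tp$, with $p(\tau)\ne0$ orthogonal to all $\D^jb_i(\tau)$. Since $\frac d{dt}(p^Tg)=-p^T\D g$, all derivatives of $p^TB$ vanish at $\tau$. By analyticity $p^TB\equiv0$, and so $\frac d{dt}(p^Te)=p^Tr$. Steering $e(t_0)=\delta p(t_0)$ to zero with the stated bound would give $\delta|p(t_0)|^2=O(\delta^2)$. This is impossible for small $\delta>0$.
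\end{proof}

\begin{example}
Example~1 of \citet{Vrabel} is the system
\[
\dot x_1=w(t)x_1+x_2+u,\qquad\dot x_2=x_2+u,\qquad x_d=0,\quad u_d=0 .
\]
The law found there leaves $\dot x_1=wx_1$ on the line $x_2=0$. It can therefore give convergence only if $\int_0^tw\to-\infty$. Here $b=(1,1)^T$ and $\det(b,\D b)=-w$. So Theorem~\ref{thm2} gives \eqref{finite} whenever $w$ is $C^2$ near $\tau$ with $w(\tau)\ne0$. It also applies when $w$ is $C^\infty$ with a zero of finite order at $\tau$. This includes $w\equiv1$ and $w=\sin\pi t$. The same function $v^*$ works after any $C^2$ terms in $(x,u)$ that vanish to second order at the origin are added to the two equations.
\end{example}

\begin{remark}
Three features of the theorems cannot be removed.

First, \eqref{gain} cannot hold with $N\le1$. In that case $\log|\log|e||$ would have a bounded derivative along small nonzero solutions, and they could not reach zero.

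Second, a $C^1$ law cannot be independent of the growth bound $\gamma$. Let $m=n$ and let $v$ be any $C^1$ law with $v(t,0)=0$. Choose a smooth bounded $w>0$ with $w(t)|v(t,e)|\le|e|/2$ for $|e|\le1$. The system $\dot e=e+w(t)v$ satisfies (H0) and (H1) at every $\tau$ with some $K$, but its closed loop is unstable.

Third, if $\rho(t)\to0$, no $C^1$ law satisfies \eqref{rate} with $\theta=1$ for all the systems considered. Take a constant controllable pair $(A,B)$ with $\operatorname{tr}A=0$, and with $B=I$ if $m=n$. Such an estimate for both systems $\dot e=Ae\pm Bv$ would make the fundamental matrices of both linearized closed loops tend to zero. By Liouville's formula, the product of their determinants is $1$.
\end{remark}

\section{Conclusions}

Under a rank condition on the linearization, local tracking of a given solution of \eqref{plant} requires no model, no measurement of the disturbance and no memory in the controller. For $m=n$ it is enough that $B$ be continuous and invertible. For general $m$ it is enough that $A,B$ be smooth and satisfy \eqref{rank}. When $A,B$ are analytic, one fixed law achieves \eqref{finite} for every system for which open-loop controls can achieve it.

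These are existence results. The gains are very large, the domain of attraction depends on the system and may be very small, and no robustness to measurement noise is claimed. We have not determined the least exponent $N$ in \eqref{gain}. Trajectories with an uncontrollable linearization, such as the rest points of the chained system, are not covered.

\end{document}
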